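\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\lgc}[1]{\mathsf{#1}}
\newcommand{\Lo}{\mathsf{L}}
\newcommand{\Kn}{\mathsf{K}_n}
\newcommand{\Lz}{\mathcal{L}_0}
\newcommand{\SDNF}{\mathsf{SDNF}}
\newcommand{\St}{\mathsf{SDNF}^{\mathsf{L}}}
\newcommand{\TE}{\mathsf{TE}}
\newcommand{\CO}{\mathbf{CO}}
\newcommand{\FO}{\mathbf{FO}}
\newcommand{\CD}{\mathbf{CD}}
\newcommand{\BC}{{\wedge}\mathbf{BC}}
\newcommand{\VC}{{\vee}\mathbf{C}}
\newcommand{\Sub}{\mathit{Sub}}
\newcommand{\Un}{\mathit{Un}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\Dia}{\Diamond}

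\title{Knowledge Compilation in Multi-Agent S5 and across the Modal Cube:\\ Tight Size Bounds for Tractable Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epistemic planning calls for normal forms in which satisfiability, bounded conjunction and forgetting take polynomial time. Fang, Wang, Wang and Wen gave such a form, $\SDNF$, with a single-exponential compilation for $\Kn$ and a double-exponential one for $\lgc{K45}_n$. They left $\lgc{S5}_n$ open. We determine the cost of compilation for any fixed number of agents, each of which follows its own logic from the modal cube. If no agent follows $\lgc{K4}$, $\lgc{KD4}$ or $\lgc{S4}$, then every formula of size $m$ has an equivalent \emph{stable} $\SDNF$ formula, on which the algorithms for $\Kn$ remain correct. Its size is $2^{O(m)}$ for one explicitly described group of logics, which includes $\lgc{K45}_n$ and $\lgc{KD45}_n$. It is $2^{O(m^2)}$ for the remaining ones, which include $\lgc{S5}_n$ with $n\ge2$. When subformulas may be shared, it is $2^{O(m)}$ in both groups. Up to constant factors in the exponent, no fully expressive fragment of the modal language with polynomial-time forgetting does better in the worst case. If some agent follows one of the three excluded logics, no such fragment exists.
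\end{abstract}

\section{Introduction}

An agent that plans in the presence of others must keep track of what they know about one another. In multi-agent epistemic planning (MAEP), this information is held in a knowledge base (KB) of modal formulas. The planner repeatedly adds formulas to the KB, forgets outdated variables and tests preconditions. Already the last task is $\mathbf{PSPACE}$-complete in the usual multi-agent logics \citep{HM92}. Knowledge compilation \citep{DM02} pays this cost in advance, by moving to a fragment in which the required operations are cheap.

Such fragments are known for several logics. For $\Kn$, the disjunctive formulas of \citet{JW95} allow forgetting by deletion of literals \citep{DL06}, and single-exponential size suffices \citep{CCMV06}. \citet{BFM10} treated $\lgc{S5}$ with one agent. The work closest to ours is that of \citet{FWWW18}. Their separability-based disjunctive normal form ($\SDNF$) supports polytime satisfiability, bounded conjunction and forgetting. They prove a single-exponential compilation bound for $\Kn$ and a double-exponential bound for $\lgc{K45}_n$, and they ask for tractable forms for $\lgc{KD45}_n$ and $\lgc{S5}_n$. Their conference paper adds $\lgc{KD}_n$ and $\lgc{KD45}_n$ \citep{FWWW19}. For $\lgc{KD45}_n$ there are also the alternating cover formulas of \citet{HFD12}. \citet{HFWL17} state a single-exponential bound for these. Their argument applies an exponential conversion after a rewriting stage whose growth is not estimated, and we do not use it.

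A second line of work asks whether results of forgetting, or uniform interpolants, exist at all. They exist in twelve of the fifteen logics of the modal cube \citep{Bil07,Kur20,GJK23}, and the property passes to fusions \citep{Wol98}. It fails in $\lgc{S4}$ \citep{GZ95}. For $\lgc{S5}_n$, \citet{FLD19} compute forgetting through canonical formulas, whose size is non-elementary. The study of interpolant size by \citet{CKW26} records exponential upper bounds on uniform interpolants for $\lgc{K}$ and single-agent $\lgc{S5}$, and proves exponential lower bounds for many logics. We know of no earlier single-exponential upper bound for $\lgc{S5}_n$ with $n\ge2$.

We consider a fixed number of agents, each with its own logic from the cube. Call the combined logic \emph{tame} if no agent follows $\lgc{K4}$, $\lgc{KD4}$ or $\lgc{S4}$. Our contributions are the following.
\begin{enumerate}
\item For each tame logic we define \emph{stable} $\SDNF$. A formula is stable if it stays true when a tree model is completed to a model of the logic (Section~\ref{sec:stable}).
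\item We compile any formula of size $m$ into stable $\SDNF$ in time $2^{O(m^2)}$, or $2^{O(m)}$ if subformulas are shared. For the tame logics that we call \emph{layered}, the time is $2^{O(m)}$ even without sharing. This lowers the bound of \citet{FWWW18} for $\lgc{K45}_n$ by an exponential, within their own normal form (Section~\ref{sec:size}).
\item We prove matching unconditional lower bounds on the results of forgetting. For every tame logic that is not layered, including $\lgc{S5}_2$, the bound without sharing is $2^{\Omega(m^2)}$ (Section~\ref{sec:size}).
\item We show that the polytime algorithms for $\Kn$ are correct on stable $\SDNF$ in every tame logic. This answers the question about $\lgc{S5}_n$ and gives the classification in Theorem~\ref{thm:main} (Section~\ref{sec:queries}).
\end{enumerate}

\section{The multi-agent logics of the modal cube}

\paragraph{Syntax and semantics.}
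Fix a set of $n\ge1$ agents. Constants in asymptotic bounds may depend on $n$. Formulas are built from $\top$ and variables with $\neg$, $\wedge$ and $\Box_i$, and the other connectives and $\Dia_i$ have their usual meaning. Formulas in negation normal form (NNF) are built from $\top$, $\bot$ and literals with $\wedge,\vee,\Box_i,\Dia_i$. The \emph{size} $|\phi|$ counts symbol occurrences. The \emph{DAG size} $\|\phi\|$ counts distinct subformulas. The modal depth is $\delta(\phi)$. An \emph{$i$-formula} is one of the form $\Box_i\psi$ or $\Dia_i\psi$, and $\psi$ is its \emph{body}. The \emph{path} of a subformula occurrence is the word listing the agents of the operators above it, outermost first.

Formulas are interpreted in Kripke models $M=\langle S,R,V\rangle$. Combinations of seriality, reflexivity, symmetry, transitivity and Euclideanness give the fifteen logics of the cube:
\begin{center}
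\begin{tabular}{|l|l|l|}\hline
 & not transitive & transitive\\\hline
not Euclidean & $\lgc{K},\lgc{KD},\lgc{KT},\lgc{KB},\lgc{KDB},\lgc{KTB}$ & $\lgc{K4},\lgc{KD4},\lgc{S4}$\\\hline
Euclidean & $\lgc{K5},\lgc{KD5}$ & $\lgc{K45},\lgc{KD45},\lgc{KB5},\lgc{S5}$\\\hline
\end{tabular}
\end{center}
A \emph{logic} $\Lo$ assigns one of these to each agent. In an \emph{$\Lo$-model}, each $R_i$ meets the conditions assigned to $i$. An agent is called serial, reflexive, and so on, if its relation has that property in all $\Lo$-models. Thus the symmetric Euclidean agents are those following $\lgc{KB5}$ or $\lgc{S5}$. We write $\models_\Lo$ and $\equiv_\Lo$ for entailment and equivalence over pointed $\Lo$-models, and omit the subscript for $\Kn$.

\begin{definition}
A logic is \emph{tame} if all its transitive agents are Euclidean. A tame logic is \emph{recurrent} if
\begin{enumerate}
\item[(R1)] some agent follows $\lgc{KT}$, $\lgc{KB}$, $\lgc{KDB}$ or $\lgc{KTB}$, or
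\item[(R2)] there are two distinct Euclidean agents, at least one of which is symmetric.
\end{enumerate}
The other tame logics are \emph{layered}.
\end{definition}

We use the following standard facts about a Euclidean relation $R_i$.
\begin{enumerate}
\item[(E)] If $R_i(s)\neq\emptyset$, there is a set $C\supseteq R_i(s)$ such that $R_i(t)=C$ for all $t\in C$. If $R_i$ is transitive, then $C=R_i(s)$. If it is symmetric, then $s\in C$.
\end{enumerate}
Let $Q$ be a set of variables. A \emph{$Q$-morphism} from $(M',s')$ to $(M,s)$ is a map $f$ such that $f(s')=s$ and, for all $t$ and $i$, we have $f[R'_i(t)]=R_i(f(t))$ and $V'(t)\setminus Q=V(f(t))\setminus Q$. The two pointed models then satisfy the same $Q$-free formulas.

\paragraph{Normal forms.}
Let $\Lz$ be a propositional language into which terms can be translated in polytime. The basic example is the language $\TE$ of terms, including $\top$ and $\bot$.

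\begin{definition}[\citealp{FWWW18}]
A formula is in $\SDNF_{\Lz}$ if it is a disjunction of \emph{epistemic terms}
\[\alpha\wedge\bigwedge_{i\in\mathcal B}\Big(\Box_i\beta_i\wedge\bigwedge_k\Dia_i\gamma_{ik}\Big),\]
where $\alpha\in\Lz$, $\mathcal B$ is a set of agents, all $\beta_i$ and $\gamma_{ik}$ are in $\SDNF_{\Lz}$, and $\gamma_{ik}\models\beta_i$. The empty disjunction is $\bot$.
\end{definition}

Their form $\mathsf{ASDNF}$ for $\lgc{K45}_n$ also requires that no path have two equal consecutive letters.

\paragraph{Queries and transformations.}
A \emph{result of forgetting} $Q$ in $\phi$ is a $Q$-free formula $\chi$ such that $\phi\models_\Lo\chi$, and $\chi\models_\Lo\eta$ for every $Q$-free $\eta$ with $\phi\models_\Lo\eta$. A set of formulas satisfies $\CO$ if $\Lo$-satisfiability of its members is decidable in polytime. The following properties require a polytime algorithm whose inputs and output belong to the set:
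\begin{itemize}
\item $\BC$ and $\VC$: compute an $\Lo$-equivalent of the conjunction of two formulas, and of the disjunction of any number of formulas, respectively;
\item $\CD$: compute an $\Lo$-equivalent of the formula obtained by substituting $\top$ or $\bot$ for given variables;
\item $\FO$: compute a result of forgetting a given set of variables.
\end{itemize}
The language $\TE$ satisfies $\CO$, $\BC$, $\CD$ and $\FO$ in propositional logic.

\begin{definition}
A \emph{target language} for $\Lo$ is a set of formulas that contains an $\Lo$-equivalent of every formula and satisfies $\CO$, $\BC$ and $\FO$.
\end{definition}

From now on $\Lo$ is tame, except in Proposition~\ref{prop:wild} and Theorem~\ref{thm:main}.

\section{Stable $\SDNF$}\label{sec:stable}

Alternation of agents makes the algorithms for $\Kn$ correct in $\lgc{K45}_n$. It does not do so in $\lgc{S5}_n$.

\begin{example}\label{ex:one}
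The formula $p\wedge\Box_i(\neg p\vee q)$ is in $\mathsf{ASDNF}_\TE$. Forgetting $p$ in each propositional part gives the valid formula $\top\wedge\Box_i(\top\vee q)$. In $\lgc{S5}_n$, however, the original formula entails $q$.
\end{example}

The algorithms for $\Kn$ reason about trees, and so they overlook the edges that the frame conditions force. We isolate the formulas for which adding these edges does no harm. Completing trees in this way is a familiar device in the study of Horn frame conditions \citep{HS08}.

A \emph{tree} is a model, pointed at its root, in which each node is reached from the root by exactly one sequence of agent-labelled edges. The word of agents along this sequence is the \emph{address} of the node. Its length is the \emph{depth} of the node.

A word is \emph{admissible} if it has no factor $ii$ with $i$ transitive and no factor $iii$ with $i$ Euclidean. A tree is admissible if all its addresses are, and a formula is admissible if all its paths are.

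\begin{definition}\label{def:closure}
The \emph{closure} $\cl(T)$ of an admissible tree $T$ has the nodes, root and valuation of $T$. The $i$-successors of a node $s$ are as follows.
\begin{itemize}
\item Let $i$ be non-Euclidean. The successors are the $i$-children of $s$, together with $s$ if $i$ is reflexive, and with the parent of $s$ if $i$ is symmetric and $s$ is an $i$-child.
\item Let $i$ be Euclidean. The \emph{$i$-head} $h$ of $s$ is its nearest ancestor, possibly $s$ itself, that is not an $i$-child. The \emph{cluster} $C_i(h)$ consists of the nodes reached from $h$ by one or more $i$-edges, together with $h$ if $i$ is symmetric and $h$ has an $i$-child. If $s=h$ and $i$ is not transitive, the successors of $s$ are its $i$-children. Otherwise they are the members of $C_i(h)$.
\end{itemize}
Finally, if $i$ is serial and $s$ has received no $i$-successor, an $i$-loop is added at $s$.
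\end{definition}

For a pointed model $(M,s)$, let $\Un(M,s)$ be its unravelling restricted to admissible addresses. Its nodes are the finite labelled walks from $s$ whose word is admissible. Each node carries the valuation of its endpoint.

\begin{lemma}\label{lem:closure}
Let $T$ and $T'$ be admissible trees, and let $(M,s)$ be a pointed model.
\begin{enumerate}
\item $\cl(T)$ is an $\Lo$-model.
\item A $Q$-morphism from $T'$ to $T$ is also one from $\cl(T')$ to $\cl(T)$.
\item $(M,s)$ and $\Un(M,s)$ satisfy the same admissible formulas.
\item If $M$ is an $\Lo$-model, the endpoint map is an $\emptyset$-morphism from $\cl(\Un(M,s))$ to $(M,s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Consider the relations before the final loops are added. A non-Euclidean agent has the required reflexivity and symmetry by definition. For a Euclidean agent, all successors of nodes with head $h$ lie in $C_i(h)$, and each member of $C_i(h)$ has successor set $C_i(h)$. So the relation is Euclidean. If $i$ is transitive, then $h$ also has successor set $C_i(h)$, which gives transitivity. If $i$ is symmetric, then $C_i(h)$ is empty or contains all nodes with head $h$, which gives symmetry. For a Euclidean or symmetric agent, a node without successors has no predecessors either. Hence the final loops give seriality and preserve the other conditions. For $\lgc{S5}$, reflexivity follows from seriality, symmetry and transitivity.

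(2) Such a map $f$ preserves addresses and parents, and maps the $i$-children of $t$ onto those of $f(t)$. It therefore preserves heads and maps $C_i(h)$ onto $C_i(f(h))$. Thus it maps successor sets onto successor sets, and $t$ receives a final loop exactly when $f(t)$ does.

(3) By induction on subformulas, an occurrence with path $w$ has the same truth value at a node with address $w$ as at the endpoint of that node.

(4) For non-Euclidean $i$, the $i$-children of a node map onto the $i$-successors of its endpoint. The additional edges map to edges of $M$, by reflexivity or symmetry. Now let $i$ be Euclidean, and let $h$ be a head with endpoint $t$. If $R_i(t)=\emptyset$, then $i$ is not serial and $h$ has no successor. Otherwise take the set $C$ that (E) gives for $t$. The $i$-children of $h$ map onto $R_i(t)\subseteq C$. If $i$ is transitive, then $R_i(t)=C$, and $t\in C$ in the symmetric case. If $i$ is not transitive, the $i$-grandchildren of $h$ map onto $C$. In both cases $C_i(h)$ maps onto $C$, and (E) gives the required equalities. No final loop is ever added, since $R_i$ is serial whenever $i$ is.
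\end{proof}

\begin{definition}
An admissible formula $\phi$ is \emph{stable} if $T\models\phi$ implies $\cl(T)\models\phi$ for every admissible tree $T$. The set of stable formulas in $\SDNF_{\Lz}$ is denoted by $\St_{\Lz}$.
\end{definition}

\begin{example}
In $\lgc{S5}_n$, the formula of Example~\ref{ex:one} is not stable. It is true in the one-node tree satisfying $p\wedge\neg q$, and false in its closure. The $\lgc{S5}_n$-equivalent formula $p\wedge q\wedge\Box_i(\neg p\vee q)$ is stable, since the only new $i$-successor of the root is the root itself. Forgetting $p$ in each propositional part now retains $q$.
\end{example}

Stability is a semantic condition, as is the condition $\gamma_{ik}\models\beta_i$ in $\SDNF$. None of our algorithms tests it. The compiler establishes it, and the transformations preserve it.

\section{Expressiveness and Succinctness}\label{sec:size}

We first give a compiler into stable $\SDNF$, and then show that the size of its output is forced by forgetting.

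\begin{theorem}\label{thm:upper}
Let $\Lo$ be tame, and let $\phi$ have size $m$ and depth $d$. An $\Lo$-equivalent formula $\phi^*\in\St_{\Lz}$ can be computed
\begin{enumerate}
\item as a DAG, in time $2^{O(\|\phi\|)}$;
\item without sharing, in time $2^{O(m(d+1))}$, and hence in time $2^{O(m^2)}$;
\item without sharing, in time $2^{O(m)}$ if $\Lo$ is layered.
\end{enumerate}
\end{theorem}

\subsection*{The compiler}

Assume that $\phi$ is in NNF, which changes both size measures by at most a constant factor. Let $\Sub$ be its set of subformulas, with literals treated as atomic. For $X\subseteq\Sub$, let $X^i$ be the set of $i$-formulas in $X$, and put
\[B_i(X)=\{\psi\mid\Box_i\psi\in X\},\qquad D_i(X)=\{\psi\mid\Dia_i\psi\in X\}.\]
The compiler describes how the nodes of a tree can be labelled with subsets of $\Sub$. The labels are tableau sets as in \citet{HM92}. The frame conditions are imposed only on subformulas, in the spirit of the reductions to $\lgc{K}$ of \citet{Kra01}. Nested operators are removed and disjunctions are distributed in a single recursion, so that two exponential steps are never composed.

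To control size, we restrict the subformulas available at each address. The admissible words form a tree in which $wi$ is the $i$-child of $w$. Write $w\leadsto_i v$ if $v$ is an $i$-successor of $w$ in the closure of this tree. By Definition~\ref{def:closure}, $w\leadsto_i v$ implies $|v|\le|w|+1$.

\begin{definition}
A \emph{scope} assigns a set $\Sigma_w\subseteq\Sub$ to each admissible word $w$ so that
\begin{enumerate}
\item[(S1)] $\phi\in\Sigma_\varepsilon$, and each $\Sigma_w$ is closed under taking conjuncts and disjuncts;
\item[(S2)] if $w\leadsto_i v$, then the body of every $i$-formula in $\Sigma_w$ belongs to $\Sigma_v$;
\item[(S3)] $\Sigma_w=\emptyset$ when $|w|>d$.
\end{enumerate}
\end{definition}

An example is the \emph{depth scope} $\Sigma_w=\{\psi\in\Sub\mid\delta(\psi)\le d-|w|\}$. For the moment, fix any scope.

A set $X\subseteq\Sub$ is \emph{saturated} if it contains neither $\bot$ nor two complementary literals, contains both conjuncts of each of its conjunctions and some disjunct of each of its disjunctions, and includes $B_i(X)$ for each reflexive $i$.

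We define a formula $F(w,A,Y)$ for admissible $w$ with $|w|\le d+1$, $A\subseteq\Sub\cup\{\bot\}$ and $Y\subseteq\Sub$. Intuitively, $A$ lists the formulas that the label of a node with address $w$ must contain. The set $Y$ lists those it may contain for the agent through which the node is entered. A \emph{choice} for $(w,A,Y)$ consists of
\begin{itemize}
\item a saturated set $X$ with $A\subseteq X\subseteq\Sigma_w$, such that $X^i\subseteq Y$ if $w$ ends in $i$;
\item if $|w|\le d$, a set $Y_j$ for each Euclidean agent $j$ that is not the last letter of $w$, where
\[X^j\subseteq Y_j\subseteq(\Sigma_w\cup\Sigma_{wj})^j\ \text{ if $j$ is transitive},\qquad Y_j\subseteq(\Sigma_{wj}\cup\Sigma_{wjj})^j\ \text{ otherwise.}\]
\end{itemize}
An agent $j$ is \emph{active} at $w$ if $|w|\le d$ and $wj$ is admissible. For each active $j$, a choice determines sets $A_j$, $E_j$ and $Y_j$ by exactly one of the following rules.
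\begin{enumerate}
\item[(a)] If $j$ is not Euclidean, then $A_j=B_j(X)$ and $E_j=D_j(X)$. Here $Y_j=\Sub\setminus\{\Box_j\psi\mid\psi\notin X\}$ if $j$ is symmetric, and $Y_j=\Sub$ otherwise.
\item[(b)] If $j$ is transitive, then $A_j=B_j(Y_j)$ and $E_j=D_j(Y_j)$. In addition, $\bot$ is put into $A_j$ if $j$ is symmetric and $B_j(Y_j)\not\subseteq X$.
\item[(c)] If $j$ is Euclidean, not transitive, and not the last letter of $w$, then $A_j=B_j(X)\cup B_j(Y_j)$ and $E_j=D_j(X)$.
\item[(d)] If $j$ is Euclidean, not transitive, and the last letter of $w$, then $Y_j=Y$, $A_j=B_j(Y)$ and $E_j=D_j(Y)$.
\end{enumerate}
Let $\alpha_X\in\Lz$ represent the conjunction of the literals in $X$. The \emph{term} of the choice is
\[\alpha_X\wedge\bigwedge_{j\text{ active}}\Big(\Box_jF(wj,A_j,Y_j)\wedge\bigwedge_{\psi\in E_j}\Dia_jF(wj,A_j\cup\{\psi\},Y_j)\Big),\]
with the further conjunct $\Dia_jF(wj,A_j,Y_j)$ for each active serial $j$. Let $F(w,A,Y)$ be the disjunction of the terms of all choices, and let $\phi^*=F(\varepsilon,\{\phi\},\emptyset)$.

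The term of a choice does not depend on $A$. Enlarging $A$ thus only removes disjuncts, so the body of each diamond entails the body of the corresponding box. Hence $\phi^*\in\SDNF_{\Lz}$. It is admissible by construction. The next two lemmas compare it with $\phi$.

\begin{lemma}\label{lem:complete}
$\phi\models_\Lo\phi^*$.
\end{lemma}
\begin{proof}
Let $M$ be an $\Lo$-model, and put $X(s,w)=\{\psi\in\Sigma_w\mid M,s\models\psi\}$. We show by downward induction on $|w|$ that $M,s\models F(w,A,Y)$ under the following hypotheses:
\begin{enumerate}
\item[(H1)] $A\subseteq X(s,w)$;
\item[(H2)] if $w$ ends in $i$, then $X(s,w)^i\subseteq Y$;
\item[(H3)] if rule (d) applies to $i$ at $w$, then $s\in R_i(s)$, and $Y$ consists of the members of $(\Sigma_w\cup\Sigma_{wi})^i$ true at $s$.
\end{enumerate}
The case $(w,A,Y)=(\varepsilon,\{\phi\},\emptyset)$ gives the lemma.

Choose $X=X(s,w)$, which is saturated by (S1) and (S2). Where $Y_j$ has to be chosen for a transitive $j$, take the members of $(\Sigma_w\cup\Sigma_{wj})^j$ true at $s$. Where it has to be chosen for a non-transitive $j$, take the members of $(\Sigma_{wj}\cup\Sigma_{wjj})^j$ true at the $j$-successors of $s$, or $\emptyset$ if there are no such successors. By (E), these successors agree on all $j$-formulas.

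For each active $j$ and each $t\in R_j(s)$, we check the hypotheses for $t$ and $(wj,A_j,Y_j)$.

\emph{Rule (a).} The members of $B_j(X)$ are true at $t$, and lie in $\Sigma_{wj}$ since $w\leadsto_j wj$. Suppose that $j$ is symmetric and $\Box_j\psi\in X(t,wj)$. Then $\psi$ is true at $s$, and $\psi\in\Sigma_w$ since $wj\leadsto_j w$. So $\psi\in X$, which gives (H2).

\emph{Rule (b).} We have $R_j(t)=R_j(s)$, which gives (H2). The members of $B_j(Y_j)$ are true at $t$. They lie in $\Sigma_{wj}$, since $w\leadsto_j wj$ and $wj\leadsto_j wj$. If $j$ is symmetric, then $s\in R_j(s)$ because $t$ exists, and we have $w\leadsto_j w$ and $wj\leadsto_j w$. Hence $B_j(Y_j)\subseteq X$, and $\bot$ is not added. So (H1) holds.

\emph{Rule (c).} We have $t\in R_j(t)$, so (H2) and (H3) hold by the choice of $Y_j$. For the same reason, all members of $A_j$ are true at $t$. They lie in $\Sigma_{wj}$, since $wj$ is a $\leadsto_j$-successor of each of $w$, $wj$ and $wjj$.

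\emph{Rule (d).} By (H3) for $s$ and by (E), $R_j(t)=R_j(s)$. This gives (H2). It also gives (H1), since $w\leadsto_j wj$ and $wj\leadsto_j wj$. Hypothesis (H3) is vacuous, as $j$ is not active at $wj$.

The box of the term is therefore true at $s$. Under each rule, every $\psi\in E_j$ is the body of a diamond true at $s$, and lies in $\Sigma_{wj}$ by the same instances of (S2). The induction hypothesis applies to a witness of that diamond, with $A_j\cup\{\psi\}$ in place of $A_j$. The further conjunct for a serial $j$ holds because $R_j(s)\ne\emptyset$. Since $\alpha_X$ is also true at $s$, so is the term.
\end{proof}

\begin{lemma}\label{lem:sound}
If $T$ is an admissible tree and $T\models\phi^*$, then $\cl(T)\models\phi$.
\end{lemma}
\begin{proof}
We attach choices to the nodes of $T$ and call them \emph{marks}. A node may receive several marks. Mark the root with a choice for $(\varepsilon,\{\phi\},\emptyset)$ whose term is true there. Suppose that a node with address $w$ and depth at most $d$ has a mark with data $A_j,E_j,Y_j$. Mark each $j$-child with every choice for $(wj,A_j,Y_j)$ whose term is true at that child in $T$. These marks are said to be \emph{derived} from the given one. A mark \emph{contains} the members of its set $X$. Since the term of the given mark is true, the following hold for each active $j$:
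\begin{enumerate}
\item[(M1)] each $j$-child has a derived mark, and each such mark contains all of $A_j$ and has all its $j$-formulas in $Y_j$;
\item[(M2)] each $\psi\in E_j$ is contained in a derived mark of some $j$-child;
\item[(M3)] if $j$ is serial, there is a $j$-child.
\end{enumerate}

We show by induction on formulas that anything contained in a mark of $s$ is true at $s$ in $\cl(T)$. Literals are handled by $\alpha_X$, and constants and Boolean connectives by saturation. So let a mark of $s$ contain a $j$-formula $\mu$ with body $\psi$. By (S3), $s$ has depth at most $d$. No final $j$-loop is added at $s$, by (M3) applied to $s$ or, for Euclidean $j$, to its $j$-head. It suffices to find a mark containing $\psi$ at every $j$-successor of $s$ in $\cl(T)$ if $\mu$ is a box, and at some $j$-successor if $\mu$ is a diamond.

\textbf{Case 1.} $j$ is not Euclidean. For a diamond, use (M2). For a box, (M1) covers the children, and saturation covers $s$ itself when $j$ is reflexive. Suppose that $j$ is symmetric and $s$ is a $j$-child. The mark of $s$ is derived from a mark of its parent with $\mu\in Y_j$. By rule (a), that mark contains $\psi$.

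\textbf{Case 2.} $j$ is transitive. The $j$-head $h$ of $s$ is $s$ or its parent. Take the given mark in the former case, and the mark from which it is derived in the latter. For this mark of $h$ we have $\mu\in Y_j$. The successor set of $s$ is $C_j(h)$. Rule (b) with (M2) settles the diamond, and with (M1) it settles the box at the children of $h$. If $h\in C_j(h)$, then $j$ is symmetric and $h$ has a $j$-child. Then $\bot\notin A_j$ by (M1), so the mark of $h$ contains all of $B_j(Y_j)$. This settles the box at $h$.

\textbf{Case 3.} $j$ is Euclidean and not transitive. If $s$ is its own $j$-head, its successors are its $j$-children, and rule (c) with (M1) or (M2) suffices. Otherwise $s$ is a child or grandchild of its head $h$. Trace its mark back to a mark of $h$. Rule (d) passes $Y_j$ on unchanged, so $\mu\in Y_j$ for this mark of $h$. Every $j$-child of $h$ has depth at most $d$ and has a mark derived from this one, to which rule (d) applies with parameter $Y_j$. If $\mu$ is a diamond, (M2) at any such child gives a grandchild with a mark containing $\psi$. If $\mu$ is a box, rules (c) and (d) with (M1) give such a mark at every $j$-child and $j$-grandchild of $h$. These nodes make up $C_j(h)$.

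The mark of the root contains $\phi$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Correctness.} If an admissible tree $T$ satisfies $\phi^*$, then $\cl(T)\models\phi$ by Lemma~\ref{lem:sound}. As $\cl(T)$ is an $\Lo$-model, Lemma~\ref{lem:complete} gives $\cl(T)\models\phi^*$. Thus $\phi^*$ is stable. If a pointed $\Lo$-model $(M,s)$ satisfies $\phi^*$, so does $\Un(M,s)$, by Lemma~\ref{lem:closure}(3). Its closure then satisfies $\phi$, and so does $(M,s)$, by Lemma~\ref{lem:closure}(4). With Lemma~\ref{lem:complete}, this gives $\phi^*\equiv_\Lo\phi$.

\emph{Bound 1.} Use the depth scope. Then $F(w,A,Y)$ depends on $w$ only through its length and its last two letters. There are $2^{O(\|\phi\|)}$ such formulas. Each has at most $4^{\|\phi\|}$ disjuncts, because the chosen sets $Y_j$ consist of formulas of different agents. Computing each formula once gives the bound.

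\emph{Bound 2.} Let $\Gamma_w$ be the union of the sets $\Sigma_v$, where $v$ ranges over the admissible words of the forms $w$, $wj$ and $wjj$. Consider a call $F(w,A,Y)$ in the expansion of $\phi^*$. It has at most $4^{|\Gamma_w|}$ choices. Each term has at most $|\Gamma_w|$ literals and at most $|\Gamma_w|+2n$ recursive calls. This also holds under rule (d), where $Y\subseteq\Sigma_w\cup\Sigma_{wj}$ because $Y$ was chosen at the preceding address. So the call consists of at most $2^{c(1+|\Gamma_w|)}$ symbols and further calls, for a constant $c$. By induction,
\begin{equation}\label{eq:size}
\log_2|\phi^*|\ \le\ c\cdot\max_v\sum_{w\text{ prefix of }v}(1+|\Gamma_w|),
\end{equation}
where $v$ ranges over the admissible words of length at most $d+1$. The same estimate bounds the running time up to a factor polynomial in $m$. Since $|\Gamma_w|\le m$, Bound 2 follows.

\emph{Bound 3.} Let $\Lo$ be layered. Its non-Euclidean agents follow $\lgc K$ or $\lgc{KD}$. Define a map $\rho$ on words as follows. If some agent is symmetric, it is the only Euclidean agent, and $\rho$ deletes its letter. Otherwise $\rho$ contracts each maximal run of a Euclidean letter to a single letter. In both cases, $\rho(\pi)=\rho(w)$ implies $\rho(\pi j)=\rho(wj)$, and $w\leadsto_j v$ implies $\rho(v)=\rho(wj)$. Hence the following is a scope:
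\[\Sigma_w=\{\psi\in\Sub\mid\delta(\psi)\le d-|w|,\text{ and $\psi$ occurs with a path $\pi$ such that }\rho(\pi)=\rho(w)\}.\]
Let $m_r$ count the subformula occurrences whose path $\pi$ has $|\rho(\pi)|=r$, so that $\sum_r m_r\le m$. If $|\rho(w)|=r$, then $|\Gamma_w|\le m_r+m_{r+1}+m_{r+2}$. At most two prefixes of an admissible word have the same value of $r$. The sum in (\ref{eq:size}) is therefore at most $d+2+6m$.
\end{proof}

In $\lgc{K45}_n$ and $\lgc{KD45}_n$, the admissible words are those without equal consecutive letters. Both logics are layered, so we obtain the following improvement of the double-exponential bound of \citet{FWWW18}.

\begin{corollary}
In $\lgc{K45}_n$ and in $\lgc{KD45}_n$, an $\mathsf{ASDNF}_{\Lz}$ formula equivalent to a given formula of size $m$ can be computed in time $2^{O(m)}$.
\end{corollary}

\subsection*{Lower bounds}

The next two results concern arbitrary formulas, whether or not they are in a normal form. Fix $\ell\ge1$, and put $U=\{0,1\}^\ell$ and $N=2^\ell$. We use tuples of variables $\bar x=(x_1,\dots,x_\ell)$ and $\bar q=(q_1,\dots,q_\ell)$. We write $\bar x=\bar q$ for $\bigwedge_j(x_j\leftrightarrow q_j)$, and $\bar x=u$ for the term that describes $u\in U$. In the models below, variables that are not mentioned are false.

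The first bound is a variant of those of \citet{CKW26}. We include a proof because we need inputs of linear size and all tame logics.

\begin{proposition}\label{prop:dag}
There are a formula of size $O(\ell)$ and a set $Q$ such that every result of forgetting $Q$ in that formula has DAG size at least $2^\ell$.
\end{proposition}
\begin{proof}
Take any agent $a$. Let $\chi$ be a result of forgetting $\bar q$ in
\[\bigwedge_j(\Box_aq_j\vee\Box_a\neg q_j)\wedge\Box_a(\bar x=\bar q\to\neg e).\]
This formula entails $\eta=\bigvee_{u\in U}\Box_a(\bar x=u\to\neg e)$, so $\chi\models_\Lo\eta$. Let $M$ have worlds $U\times\{0,1\}$ and universal relations. Let $\bar x=u$ hold at $(u,0)$ and $(u,1)$, and let $e$ hold at the worlds $(u,1)$. Then $\eta$, and hence $\chi$, is false throughout $M$. Let $M_u$ be $M$ without $(u,1)$. Setting $\bar q=u$ everywhere in $M_u$ makes the displayed formula true, so $\chi$ is true throughout $M_u$.

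For each $u$, take a minimal subformula of $\chi$ whose value at some world of $M_u$ differs between $M$ and $M_u$. It has the form $\Box_i\theta$, and $\theta$ has the same values on $M_u$ in both models. So $(u,1)$ is the only world of $M$ at which $\theta$ is false. Different $u$ therefore give different subformulas.
\end{proof}

In a recurrent logic, a short formula can impose the same condition at many depths. The cost of forgetting then multiplies from one depth to the next.

\begin{theorem}\label{thm:lower}
Let $\Lo$ be recurrent. For all $\ell,d\ge1$, there are a formula $\phi$ of size $O(\ell+d)$ and depth $d$, and a set $Q$ of $\ell+1$ variables, such that every result of forgetting $Q$ in $\phi$ has at least $2^{\ell d}$ occurrences of modal operators.
\end{theorem}

The counting argument below belongs to the tradition of formula-size games \citep{AI03,FHIK13}. Its difficulty is that a formula may also follow loops and backward edges. We build the models so that such steps cannot reduce the count.

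\begin{proof}
Under (R1), let $a$ be the agent in question and put $b=a$. Otherwise (R2) holds, and we let $a\ne b$ be Euclidean agents with $a$ symmetric. Put $i_k=a$ for even $k$ and $i_k=b$ for odd $k$. We use further variables $z$, $e$ and $p_0,\dots,p_5$, where the subscripts of $p$ are read modulo $6$. Let $Q=\{z,q_1,\dots,q_\ell\}$, and define
\begin{align*}
\sigma_r&=\bigwedge_{j=1}^{\ell}\big(\Box_{i_r}(p_{r+1}\to q_j)\vee\Box_{i_r}(p_{r+1}\to\neg q_j)\big)\wedge\Box_{i_r}\big(p_{r+1}\wedge\bar x=\bar q\to z\wedge\neg e\big),\\
\sigma&=\bigwedge_{r=0}^{5}(p_r\wedge z\to\sigma_r),\qquad\qquad
\phi=p_0\wedge z\wedge\bigwedge_{k\in J}\Box_{i_0}\cdots\Box_{i_{k-1}}\sigma,
\end{align*}
where $J=\{0,1,2,d-2,d-1\}\cap\{0,\dots,d-1\}$. The size and depth of $\phi$ are as claimed. Let $\chi$ be a result of forgetting $Q$ in $\phi$.

\medskip\noindent\textbf{A consequence of $\phi$.}
Let $\phi$ hold at a world $s_0$ of an $\Lo$-model. A \emph{$k$-walk} is a walk $s_0,\dots,s_k$ labelled $i_0\cdots i_{k-1}$. We claim that $\sigma$ holds at the end of every $k$-walk with $k<d$. For $k\le2$ this is immediate. For $k\ge3$, there is a closed walk labelled $ab$ at $s_2$. Under (R1), it follows a loop twice, or goes to $s_3$ and back. Under (R2), $s_2$ is a $b$-successor of $s_1$ and an $a$-successor of $s_3$, so it has both loops by (E). Inserting this closed walk repeatedly extends the $k$-walk to a $(d-2)$-walk or a $(d-1)$-walk with the same end. This proves the claim.

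Define $Q$-free formulas by
\[\eta_d=\neg e,\qquad\eta_k=\bigvee_{u\in U}\Box_{i_k}(p_{k+1}\wedge\bar x=u\to\eta_{k+1})\quad(0\le k<d).\]
By downward induction, $p_k\wedge z\to\eta_k$ holds at the end of every $k$-walk with $k<d$. Indeed, $\sigma$ provides a $u$ such that all $i_k$-successors satisfying $p_{k+1}$ have $\bar q=u$. Those that also have $\bar x=u$ satisfy $z\wedge\neg e$, and hence $\eta_{k+1}$. Thus $\phi\models_\Lo\eta_0$, and so $\chi\models_\Lo\eta_0$.

Below, $x,x',u,u'$ range over $U$, and $c,c'$ range over $U\cup\{*\}$. A triple $(c,x,c')$ is \emph{legal} unless $c=x$ and $c'=*$. Put $\omega_k=N^{d-1-k}$ for $0\le k<d$. Let $\#\theta$ count the occurrences of modal operators in $\theta$. Let $\bar\chi$ be the NNF of $\neg\chi$, so that $\#\bar\chi=\#\chi$. All agents other than $a$ and $b$ will have the universal relation.

\medskip\noindent\textbf{Case (R1).}
Let $M$ have worlds $(k,x,c)$ with $0\le k\le d$, and call $k$ the \emph{level}. At $(k,x,c)$, the variable $p_k$ is true, $\bar x$ has value $x$, and $e$ is true iff $k=d$ and $c=*$. The relation $R_a$ is symmetric. It joins any two worlds of the same level, including each world to itself. It joins $(k,x,c)$ to $(k+1,x',c')$ iff $(c,x',c')$ is legal, and has no other edges. So $M$ is an $\Lo$-model. Since $(k,x,*)$ is adjacent to every $(k+1,u,*)$, the formula $\eta_k$ is false at $(k,x,*)$ by downward induction. Hence $\chi$ is false at $(0,x,*)$.

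To show that $\chi$ is true at $(0,x,u)$, form a model $M'$ of copies $(s,v,\zeta)$ of the worlds $s$ of $M$. Here $v\in U$ is the value of $\bar q$, and $\zeta\in\{0,1\}$ is the value of $z$. We allow $\zeta=1$ only if the last entry of $s$ is not $*$. Copies are $a$-adjacent when their originals are, with one restriction. A copy $((k,x,u),v,1)$ is adjacent to just one copy of each neighbour $(k+1,x',c')$, namely the one in which $\bar q=u$, and $z$ is true iff $c'\ne*$.

This relation is reflexive and symmetric. Moreover, every copy of $s$ is adjacent to some copy of each neighbour of $s$; on the preceding level, take a copy with $\zeta=0$. So the projection to $M$ is a $Q$-morphism. The formula $\sigma$ holds throughout $M'$, because a legal triple $(u,u,c')$ has $c'\neq*$. Thus $\phi$ holds at $((0,x,u),v,1)$, and $\chi$ holds at $(0,x,u)$.

\emph{Claim 1. Let $0\le k<d$, $x\in U$ and $H\subseteq U$. If an NNF formula $\psi$ is true at $(k,x,*)$ and false at $(k,x,u)$ for all $u\in H$, then $\#\psi\ge|H|\,\omega_k$.}

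We use induction on $\psi$ and may assume $H\ne\emptyset$. Then $\psi$ is not a constant, a literal, or a $j$-formula with $j\neq a$. For a disjunction, pass to a disjunct true at $(k,x,*)$. For a conjunction, divide $H$ according to which conjunct is false, and add the two bounds.

Let $\psi=\Dia_a\theta$, with witness $t$ at $(k,x,*)$. For $u\in H$, the world $t$ is not adjacent to $(k,x,u)$. This forces $t=(k+1,u,*)$, so $H=\{u\}$. If $k=d-1$, then $\#\psi\ge1=\omega_k$. Otherwise, $\theta$ is false at all worlds $(k+1,u,u')$, since they are adjacent to $(k,x,u)$. Hence $\#\theta\ge N\omega_{k+1}=\omega_k$.

Let $\psi=\Box_a\theta$. For $u\in H$, some neighbour $t$ of $(k,x,u)$ falsifies $\theta$, and $t$ is not adjacent to $(k,x,*)$. This forces $k\ge1$ and $t=(k-1,x',x)$ for some $x'$. The world $(k-1,x',*)$ is adjacent to $(k,x,*)$, and so satisfies $\theta$. Hence $\#\theta\ge\omega_{k-1}=N\omega_k\ge|H|\,\omega_k$. This proves Claim 1.

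Applying the claim to $\bar\chi$ with $k=0$ and $H=U$ gives $\#\chi\ge N^d$.

\medskip\noindent\textbf{Case (R2).}
Let $M$ have worlds $(k,c,x,c')$, where $0\le k\le d$, the triple $(c,x,c')$ is legal, and $c=*$ if $k=0$. At this world $p_k$ is true, $\bar x$ has value $x$, and $e$ is true iff $k=d$ and $c'=*$. Put the world into two \emph{cells}, named $[k-1,c]$ and $[k,c']$. The cells $[k,\cdot]$ with $k$ even partition the worlds, and so do those with $k$ odd. Let the former be the equivalence classes of $R_a$, and the latter those of $R_b$. Then $M$ is an $\Lo$-model, and each $i_k$-formula has a constant truth value on each cell $[k,c]$.

Suppose that at $(k,c,x,c')$ we make $z$ true iff $c'\ne*$, and give $\bar q$ the value $c$ whenever $c\in U$. The $i_k$-successors of $(k,c,x,u)$ that satisfy $p_{k+1}$ have the form $(k+1,u,x',c')$. They have $\bar q=u$, and $x'=u$ implies $c'\ne*$. So $\sigma$ holds everywhere, and therefore $\chi$ is true at $(0,*,x,u)$. On the other hand, for $k<d$ each $(k+1,*,u,*)$ is an $i_k$-successor of $(k,*,x,*)$. So $\eta_k$ is false at $(k,*,x,*)$ by downward induction, and $\chi$ is false at $(0,*,x,*)$.

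The \emph{components} of an NNF formula $\theta$ are its maximal occurrences of modal subformulas. Suppose that $\theta$ is true at $s$ and false at $t$, where $s$ and $t$ have the same valuation. Then some component is true at $s$ and false at $t$, and the agent of this component puts $s$ and $t$ in different cells. We refer to this step as \emph{comparing} $s$ with $t$. We say that $\theta$ \emph{hits} $(k,u)$ if some component is an $i_k$-formula that is true on $[k,*]$ and false on $[k,u]$.

\emph{Claim 2. Let $0\le k<d$ and $H\subseteq U$. If an $i_k$-formula $\psi$ in NNF is true on $[k,*]$ and false on $[k,u]$ for all $u\in H$, then $\#\psi\ge|H|\,\omega_k$.}

We use induction on $\psi$. Let $\theta$ be its body. The induction hypothesis has the following consequence for each $0\le k'<d$. If $\theta$ hits $(k',u)$ for $h$ values of $u$, then its components of agent $i_{k'}$ together have at least $h\,\omega_{k'}$ operators.

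Let $\psi=\Dia_{i_k}\theta$, and choose $s\in[k,*]$ satisfying $\theta$. For $u\in H$, the formula $\theta$ is false throughout $[k,u]$. Replace by $u$ the entry of $s$ that names the cell $[k,*]$. Unless $s=(k+1,*,u,*)$, this gives a world of $[k,u]$ with the same valuation and the same other cell as $s$. Comparing the two shows that $\theta$ hits $(k,u)$.

If $\theta$ hits $(k,u)$ for all $u\in H$, we are done. Otherwise it misses exactly one such pair $(k,u)$, and $s=(k+1,*,u,*)$. The components of agent $i_k$ have at least $(|H|-1)\,\omega_k$ operators. If $k=d-1$, the outer diamond supplies the remaining $\omega_k=1$. If $k<d-1$, compare $s$ with $(k+1,u,u,u')$ for each $u'\in U$. As $\theta$ does not hit $(k,u)$, it hits $(k+1,u')$. So its components of agent $i_{k+1}\ne i_k$ supply another $N\omega_{k+1}=\omega_k$ operators.

Let $\psi=\Box_{i_k}\theta$, so that $\theta$ is true throughout $[k,*]$. For $u\in H$, choose $t\in[k,u]$ falsifying $\theta$. Replace by $*$ the entry of $t$ that names $[k,u]$. If this gives a world, comparing it with $t$ shows that $\theta$ hits $(k,u)$. Otherwise $t=(k,x,x,u)$ for some $x$, and in particular $k\ge1$. Comparing $(k,*,x,*)$ with $t$ then shows that $\theta$ hits $(k,u)$ or $(k-1,x)$. If $\theta$ hits any pair $(k-1,x)$, then $\#\theta\ge\omega_{k-1}\ge|H|\,\omega_k$. If not, it hits $(k,u)$ for all $u\in H$, and the same bound follows. This proves Claim 2.

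Finally, comparing $(0,*,x,*)$ with $(0,*,x,u)$ shows that $\bar\chi$ hits $(0,u)$ for every $u\in U$. By Claim 2, $\#\chi\ge N\omega_0=N^d$.
\end{proof}

\section{Queries and Transformations}\label{sec:queries}

The algorithms in this section are those given by \citet{FWWW18} for $\Kn$. We have to show that they are correct in $\Lo$ and preserve stability. They also run in polytime on DAGs, if each node, or pair of nodes, is processed only once. Propositional parts are handled by the algorithms assumed for $\Lz$.

\begin{proposition}\label{prop:co}
If $\Lz$ satisfies $\CO$, so does $\St_{\Lz}$.
\end{proposition}
\begin{proof}
If a stable formula has any model, it has an admissible tree model by Lemma~\ref{lem:closure}(3). The closure of that tree is an $\Lo$-model of the formula. It thus suffices to decide satisfiability in $\Kn$. There, an epistemic term is satisfiable iff $\alpha$ and all $\gamma_{ik}$ are. Indeed, models of the $\gamma_{ik}$ can be placed below a root satisfying $\alpha$, and the boxes hold since $\gamma_{ik}\models\beta_i$. This gives a polytime recursion.
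\end{proof}

\begin{proposition}\label{prop:bc}
$\St_{\Lz}$ satisfies $\VC$. It satisfies $\BC$ if $\Lz$ does, and $\CD$ if $\Lz$ does.
\end{proposition}
\begin{proof}
Conjunctions and disjunctions of stable formulas are stable. So is any admissible formula that is $\Kn$-equivalent to a stable one. In particular, $\VC$ holds.

For $\BC$, let $\phi\otimes\phi'$ have one disjunct for each pair of an epistemic term of $\phi$ and one of $\phi'$. Its propositional part represents $\alpha\wedge\alpha'$. The conjuncts of an agent present in only one of the two terms are copied. An agent $i$ present in both contributes
\[\Box_i(\beta_i\otimes\beta'_i)\wedge\bigwedge_k\Dia_i(\gamma_{ik}\otimes\beta'_i)\wedge\bigwedge_k\Dia_i(\beta_i\otimes\gamma'_{ik}).\]
By induction, $\phi\otimes\phi'\equiv\phi\wedge\phi'$ and $\phi\otimes\phi'\in\SDNF_{\Lz}$. Each of its paths is a path of $\phi$ or $\phi'$, so it is admissible and hence stable. The recursion visits each pair of occurrences at most once, and takes polynomial time per pair.

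For $\CD$, condition each propositional part. Substitution preserves the entailments $\gamma_{ik}\models\beta_i$. Semantically, it amounts to fixing the given variables at all nodes. This commutes with $\cl$, so stability is preserved.
\end{proof}

For $\phi\in\SDNF_{\Lz}$, obtain $\phi^{-Q}$ by replacing each propositional part with a result of forgetting $Q$ in it. Since all these parts occur positively, $\phi\models\phi^{-Q}$. The next lemma is the usual argument behind deletion of literals \citep{DL06}. We state it for morphisms of trees, because these survive the closure.

\begin{lemma}\label{lem:lift}
If $\phi\in\SDNF_{\Lz}$ and a tree $T$ satisfies $\phi^{-Q}$, then there are a tree $T'\models\phi$ and a $Q$-morphism from $T'$ to $T$.
\end{lemma}
\begin{proof}
Call such a $T'$ a \emph{lift} of $T$ for $\phi$. We use induction on $\phi$. Choose an epistemic term of $\phi$ whose counterpart in $\phi^{-Q}$ is true in $T$. The root of $T'$ is the root of $T$, with the values of $Q$ changed so that $\alpha$ holds. For agents outside $\mathcal B$, keep the subtrees of $T$. For $i\in\mathcal B$, attach a lift for $\beta_i$ of the subtree at each $i$-child. For each $k$, attach also a lift for $\gamma_{ik}$ of the subtree at some $i$-child satisfying $\gamma_{ik}^{-Q}$. The latter lifts satisfy $\beta_i$ too, so $T'\models\phi$. The morphisms of the subtrees combine into the required one.
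\end{proof}

\begin{proposition}\label{prop:fo}
If $\Lz$ satisfies $\FO$, so does $\St_{\Lz}$.
\end{proposition}
\begin{proof}
Let $\phi\in\St_{\Lz}$. The formula $\phi^{-Q}$ is computable in polytime, admissible, $Q$-free and entailed by $\phi$.

First, it is in $\SDNF_{\Lz}$. Let $\gamma\models\beta$, and let a tree $T$ satisfy $\gamma^{-Q}$. A lift of $T$ for $\gamma$ satisfies $\beta$, and hence $\beta^{-Q}$. So $T\models\beta^{-Q}$. Since entailment in $\Kn$ can be tested on trees, $\gamma^{-Q}\models\beta^{-Q}$.

Next, let $T$ be an admissible tree satisfying $\phi^{-Q}$, and let $T'$ be a lift for $\phi$. Morphisms of trees preserve addresses, so $T'$ is admissible. By stability, $\cl(T')\models\phi$. Lemma~\ref{lem:closure}(1) and (2) now give
\begin{equation}\label{eq:fo}
\cl(T)\models\eta\quad\text{for every $Q$-free $\eta$ with }\phi\models_\Lo\eta.
\end{equation}
Taking $\eta=\phi^{-Q}$ shows that $\phi^{-Q}$ is stable. Finally, let a pointed $\Lo$-model $(M,s)$ satisfy $\phi^{-Q}$. By Lemma~\ref{lem:closure}(3), statement (\ref{eq:fo}) applies to $T=\Un(M,s)$. By Lemma~\ref{lem:closure}(4), $(M,s)$ satisfies each such $\eta$. Thus $\phi^{-Q}$ is a result of forgetting $Q$ in $\phi$.
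\end{proof}

It remains to consider the logics that are not tame. We use the theorem of \citet{GZ95} that $\lgc{S4}$ lacks uniform interpolation: in single-agent $\lgc{S4}$, there are a formula $\phi$ and a set $Q$ with no result of forgetting. The transfer to our setting is routine.

\begin{proposition}\label{prop:wild}
A logic that is not tame has no target language.
\end{proposition}
\begin{proof}
Let agent $a$ follow $\lgc{K4}$, $\lgc{KD4}$ or $\lgc{S4}$. For a single-agent formula $\theta$, obtain $\theta^+$ by recursively replacing $\Box\psi$ with $\psi\wedge\Box_a\psi$. For a multi-agent formula $\xi$, obtain $\xi^-$ by deleting all operators $\Box_j$ with $j\ne a$ and reading $\Box_a$ as $\Box$. The first translation takes $\lgc{S4}$-entailments to $\Lo$-entailments, since the reflexive closure of a transitive relation is a preorder. The second takes $\Lo$-entailments to $\lgc{S4}$-entailments, since the other agents can be given the identity relation. Also, $(\theta^+)^-\equiv_{\lgc{S4}}\theta$.

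Take $\phi$ and $Q$ as above, and suppose that $\chi$ is a result of forgetting $Q$ in $\phi^+$ in $\Lo$. Then $\phi\models_{\lgc{S4}}\chi^-$. If $\phi\models_{\lgc{S4}}\eta$ with $\eta$ $Q$-free, then $\chi\models_\Lo\eta^+$, and so $\chi^-\models_{\lgc{S4}}\eta$. This contradicts the choice of $\phi$ and $Q$. A target language would supply such a $\chi$, so none exists.
\end{proof}

Table~\ref{tab:map} collects the results, and the following theorem makes them precise.

\begin{table}[ht]
\centering\small
\caption{Optimal worst-case size of compilation into a target language, for inputs of size $m$}\label{tab:map}
\medskip
\begin{tabular}{|l|l|c|c|}\hline
Logic & Examples & Size & DAG size\\\hline\hline
layered & $\Kn,\lgc{KD}_n,\lgc{K5}_n,\lgc{KD5}_n,\lgc{K45}_n,\lgc{KD45}_n,\lgc{KB5}_1,\lgc{S5}_1$ & $2^{\Theta(m)}$ & $2^{\Theta(m)}$\\\hline
recurrent & $\lgc{KT}_n,\lgc{KB}_n,\lgc{KDB}_n,\lgc{KTB}_n$; $\lgc{KB5}_n$ and $\lgc{S5}_n$ for $n\ge2$ & $2^{\Theta(m^2)}$ & $2^{\Theta(m)}$\\\hline
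not tame & $\lgc{K4}_n,\lgc{KD4}_n,\lgc{S4}_n$ & \multicolumn{2}{c|}{no target language}\\\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
Let $\Lo$ assign a logic of the modal cube to each of a fixed number of agents.
\begin{enumerate}
\item $\Lo$ has a target language iff it is tame. In that case $\St_\TE$ is a target language, with or without sharing of subformulas, and also satisfies $\VC$ and $\CD$.
\item Formulas of size $m$ can be compiled into $\St_\TE$ in time $2^{O(m)}$ if $\Lo$ is layered, and in time $2^{O(m^2)}$ if $\Lo$ is recurrent. With sharing, the time is $2^{O(m)}$ in both cases.
\item In every target language, the smallest equivalents of formulas of size at most $m$ have worst-case size $2^{\Omega(m)}$, and $2^{\Omega(m^2)}$ if $\Lo$ is recurrent. In every target language whose algorithms operate on DAGs, the worst-case DAG size is $2^{\Omega(m)}$.
\end{enumerate}
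\end{theorem}
\begin{proof}
Statements 1 and 2 follow from Theorem~\ref{thm:upper} and Propositions~\ref{prop:co}, \ref{prop:bc}, \ref{prop:fo} and~\ref{prop:wild}. For Statement 3, take the formula of size $O(\ell)$ and the set $Q$ from Proposition~\ref{prop:dag}, or from Theorem~\ref{thm:lower} with $d=\ell$. Let $\psi$ be an equivalent member of the target language. By $\FO$, some result of forgetting $Q$ has size polynomial in $\ell$ and the size of $\psi$, both sizes being measured in the representation used. Hence $\psi$ has size $2^{\Omega(\ell)}$ or $2^{\Omega(\ell^2)}$, respectively.
\end{proof}

The lower bounds use neither $\CO$ nor $\BC$. The same results also show that, in each tame logic, Table~\ref{tab:map} gives the worst-case size of the smallest uniform interpolants.

\section{Application to MAEP}

A planner has to test preconditions and goals against its KB. For a stable KB, the exponential cost of this test depends only on the query.

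\begin{corollary}
Let $\Lo$ be tame and $\phi\in\St_\TE$. For any formula $\psi$, the entailment $\phi\models_\Lo\psi$ can be decided in time $\|\phi\|^{O(1)}\,2^{O(\|\psi\|)}$. It can be decided in polytime if $\psi$ is given as the negation of a member of $\St_\TE$.
\end{corollary}
\begin{proof}
Compile $\neg\psi$ into a DAG unless it is already given in normal form. Conjoin it with $\phi$ and test satisfiability.
\end{proof}

The progression procedures of \citet{FWWW18} use three operations: conjunction with a formula describing the action, forgetting, and injective renaming of variables. Renaming preserves stability, since the closure does not depend on the valuation. So in every tame logic, one such progression step takes time polynomial in the sizes of the compiled KB and the compiled action formula. This covers $\lgc{S5}_n$, as well as domains in which some agents have knowledge and others only beliefs. As in $\Kn$, a long sequence of conjunctions may still cause exponential growth.

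\section{Conclusions}

Stability allows the algorithms for $\SDNF$ in $\Kn$ to be used in every combination of cube logics that avoids $\lgc{K4}$, $\lgc{KD4}$ and $\lgc{S4}$. The resulting compilation is single-exponential. Among fully expressive fragments with polytime forgetting, its worst-case size is optimal up to a constant factor in the exponent. Without sharing of subformulas, the exponent is linear for the belief logics $\lgc{K45}_n$ and $\lgc{KD45}_n$, and quadratic for $\lgc{S5}_n$ with at least two agents. With sharing, it is linear in both cases.

We have not determined the constants in these exponents. It also remains to find a natural syntactic criterion for stability that can be checked in polytime, holds of the output of the compiler, and is preserved by the transformations.

\end{document}
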